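\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{$k$-contraction by periodic feedback: necessary and sufficient
conditions for strongly accessible control-affine systems}
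\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control system is $k$-order stabilizable if feedback can make
$k$-dimensional volumes decay exponentially. This property has been
characterized for linear systems, whereas the available nonlinear design
conditions are only sufficient. We give necessary and sufficient conditions
for smooth time-periodic state feedback. The plant is control-affine with
unconstrained inputs, satisfies the strong accessibility rank condition, and
evolves on a compact smooth domain of $\RR^n$ that can be made strictly
invariant. For $3\le k\le n$, it is $k$-order stabilizable if and only if, for
every state $x$, the set of inputs that enter the domain transversally and lead
to $x$ is $(n-k-1)$-connected. This open-loop test involves no metric, Lyapunov
function or compound matrix. For $k\le2$ it remains necessary, and when $n\ge5$
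we give an exact test made of two open-loop conditions. For every $k$, we also
show that $k$-order stabilizability amounts to driving the domain by feedback
toward a compact set of zero $k$-dimensional Hausdorff measure, and that the
contraction rate can then be chosen freely.
\end{abstract}

\section{Introduction}

A flow is $k$-contractive when it shrinks $k$-dimensional volumes at an
exponential rate \cite{Muldowney,Wu}. The case $k=1$ is classical contraction.
Larger values of $k$ leave room for multiple equilibria, oscillations or chaos,
but still confine the long-term behavior on a compact domain to a set of
dimension smaller than $k$ \cite{DO}. The least $k$ that feedback can achieve
therefore measures how far a plant can be tamed when it cannot be made
contractive.

The analysis of a given system is by now well understood. On compact domains,
$k$-contraction is equivalent to the existence of a suitable Riemannian metric
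\cite{MP}, and certificates can be sought by convex optimization
\cite{PG,Furtat}. Much less is known about design. Cecilia, Zoboli, Astolfi,
Serres and Andrieu \cite{Cecilia} introduced $k$-order stabilizability and
characterized it for linear systems: the uncontrollable part must have dimension
$n_u<k$ or be $k$-contractive already. For nonlinear systems they obtained
sufficient conditions based on two generalized Lyapunov inequalities with
constant matrices. Other sufficient conditions cover Lurie systems \cite{Ofir}.
The metric characterization does not settle the matter, since it has to be
applied to a closed loop that is yet to be found. We are not aware of an earlier
necessary and sufficient condition on a nonlinear plant.

This paper provides such conditions for smooth time-periodic feedback. We
consider strongly accessible control-affine systems with unconstrained inputs,
on a compact smooth domain that can be made strictly invariant. For $k\ge3$ the
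answer is a graded form of reachability. Order $n$ is achievable exactly when
every state can be reached from the boundary. Order $n-1$ is achievable exactly
when, in addition, any two inputs that reach the same state can be deformed into
each other. Order $n-2$ also requires every loop of such inputs to be
contractible, and so on. This is a nonlinear counterpart of the equivalence
between reachability and pole placement.

Several ideas are borrowed. Periodic feedback and inputs with controllable
linearization come from the work of Coron \cite{Coron92,Coron94} and Sontag
\cite{Sontag}. The closest precedent is \cite{Coron95}, where general position
turns a continuous family of open-loop controls into a feedback that locally
stabilizes a point, for $n\ge4$. The realization of diffeomorphisms by feedback
is studied in \cite{AC} for driftless systems and in \cite{Raginsky}, following
Brockett, for linear ones. Topological necessary conditions for the
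stabilization of sets appear in \cite{KK}. Our two main constructions adapt the
Federer--Fleming projection onto a skeleton \cite{FF} and the shadow argument of
Stallings--Zeeman engulfing \cite{Stallings,Rushing}. The new difficulty is that
points can only be pushed along the input directions, while the drift can be
neither stopped nor reversed.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the
results. Section~\ref{sec:ill} gives two examples. The proofs occupy
Sections~\ref{sec:tools}--\ref{sec:proof23} and the Appendix, and
Section~\ref{sec:concl} lists what remains open.

\emph{Contribution:} In the setting just described, we prove the following.
\begin{itemize}
\item For every $k$, the dimension of the achievable attractors is the only
obstruction to $k$-contraction, and the rate is free (Theorem~\ref{thm:dim}).
\item A pointwise open-loop test is necessary for every $k$ and sufficient for
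$k\ge3$ (Theorem~\ref{thm:test}, the main result).
\item For $k\in\{1,2\}$ and $n\ge5$, a pair of open-loop conditions is necessary
and sufficient (Theorem~\ref{thm:low}).
\end{itemize}

\emph{Notation:} Smooth means $C^\infty$, and $e_1,e_2,\dots$ are the canonical
basis vectors. The Jacobian of $F$ is $DF$, the product of the $k$ largest
singular values of a matrix $M$ is $\omega_k(M)$, and $\cH^k$ is the
$k$-dimensional Hausdorff measure. A map of $\RR^n$ into itself is supported in
$K$ if it is the identity outside $K$. A space is $d$-connected if it is
nonempty and every continuous map into it from a sphere $\mathbb S^j$,
$0\le j\le d$, is homotopic to a constant. Thus $(-1)$-connected means nonempty.
A set of negative dimension is empty.

\section{Preliminaries on $k$-order stabilizability}\label{sec:prelim}

\subsection{Standing assumptions}

Consider the system
\begin{equation}\label{eq:sys}
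\dot x=f(x)+G(x)u,\qquad x\in\RR^n,\quad u\in\RR^m,
\end{equation}
where $f$ and the columns $g_1,\dots,g_m$ of $G$ are smooth. The domain is a
nonempty compact set $\cS=\{h\ge0\}$, where $h$ is smooth and has $0$ as a
regular value. A vector $v$ at $x\in\partial\cS$ is \emph{inward} if $Dh(x)v>0$.
The next two assumptions are in force throughout.

\begin{assumption}\label{ass:inv}
For each $x\in\partial\cS$ there is $u\in\RR^m$ such that $f(x)+G(x)u$ is
inward.
\end{assumption}

Set $\cB_1=\{g_1,\dots,g_m\}$, and let $\cB_{r+1}$ consist of $\cB_r$ and the
Lie brackets $[f,X]$, $[g_l,X]$ with $X\in\cB_r$.

\begin{assumption}\label{ass:rank}
The vector fields in $\bigcup_r\cB_r$ span $\RR^n$ at each point of $\cS$.
\end{assumption}

This is the strong accessibility rank condition \cite{SJ}. It implies neither
controllability nor stabilizability of the linearization at an equilibrium.

\subsection{Definition of $k$-order stabilizability}

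A feedback $u=\kappa(t,x)$ is \emph{admissible} if it is smooth and $f+G\kappa$
is inward on $\partial\cS$ at all times. Then $\cS$ is forward invariant for the
closed-loop flow $\psi^{t,s}$. As in \cite{Cecilia}, the volume of an immersion
$\Phi:[0,1]^k\to\cS$ is $V^k(\Phi)=\int\sqrt{\det(D\Phi^\top D\Phi)}$.

\begin{definition}\label{def:stab}
Let $1\le k\le n$. System \eqref{eq:sys} is \emph{$k$-order stabilizable on
$\cS$ with rate $a>0$} if there are a time-periodic admissible feedback and
$b>0$ such that
\begin{equation}\label{eq:vol}
V^k(\psi^{t,s}\circ\Phi)\le b\,e^{-a(t-s)}V^k(\Phi)
\end{equation}
for all $t\ge s$ and all immersions $\Phi:[0,1]^k\to\cS$. It is \emph{$k$-order
stabilizable} if this holds for some $a>0$.
\end{definition}

Inequality \eqref{eq:vol} is equivalent to
\begin{equation}\label{eq:omega}
\omega_k(D\psi^{t,s}(x))\le b\,e^{-a(t-s)},\qquad x\in\cS,\ t\ge s .
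\end{equation}
Indeed, \eqref{eq:omega} bounds the integrand of $V^k$. Conversely, one applies
\eqref{eq:vol} to small flat cubes at interior points and extends the bound to
$\cS$ by continuity.

\subsection{Entry inputs}

Let $\cU$ be the space of continuous functions $[0,\infty)\to\RR^m$, with
uniform convergence on compact intervals. We describe the trajectories that end
at $x$ by running time backward:
\begin{equation}\label{eq:rev}
\dot y=-f(y)-G(y)u(t),\qquad y(0)=x .
\end{equation}

\begin{definition}\label{def:entry}
Let $x\in\cS$. An input $u\in\cU$ is an \emph{entry input} for $x$ if the
solution of \eqref{eq:rev} has a first contact with $\partial\cS$ at some time
$\tau\ge0$, and $f(y(\tau))+G(y(\tau))u(\tau)$ is inward. The set of entry inputs
for $x$ is denoted by $\cE(x)\subset\cU$.
\end{definition}

In forward time, such an input makes \eqref{eq:sys} cross the boundary
transversally and then travel inside the domain to $x$.

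\section{$k$-order stabilizability of nonlinear systems}\label{sec:main}

\subsection{A dimension criterion}

A $k$-contractive closed loop has an attractor of dimension smaller than $k$.
For a fixed closed loop the converse is false. It becomes true once the feedback
may be redesigned.

\begin{theorem}\label{thm:dim}
Let Assumptions~\ref{ass:inv} and~\ref{ass:rank} hold and let $1\le k\le n$. The
following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{eq:sys} is $k$-order stabilizable on $\cS$.
\item[(ii)] It is $k$-order stabilizable on $\cS$ with every rate $a>0$.
\item[(iii)] There is a compact set $\cA\subset\inte\cS$ with $\cH^k(\cA)=0$
such that, for every open $O\supset\cA$, some admissible feedback maps $\cS$
into $O$ in finite time.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof1} contains the proof. Item (iii) requires no rate of
convergence and no information on Jacobians, but it still refers to a feedback.
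The next result removes that reference.

\subsection{An open-loop necessary and sufficient condition}

\begin{theorem}\label{thm:test}
Let Assumptions~\ref{ass:inv} and~\ref{ass:rank} hold. If $3\le k\le n$, or if
$k=n=2$, then \eqref{eq:sys} is $k$-order stabilizable on $\cS$ if and only if
\begin{equation}\label{eq:test}
\cE(x)\ \text{is $(n-k-1)$-connected for every }x\in\cS .
\end{equation}
Condition \eqref{eq:test} is necessary for every $1\le k\le n$.
\end{theorem}

The proof is in Section~\ref{sec:proof23}, and its idea is as follows. If the
image of $\cS$ misses a suitable fine grid of dimension $n-k$, it can be
flattened to dimension $k-1$. Missing the grid means that the grid leaves $\cS$
in backward time. Condition \eqref{eq:test} supplies a continuous family of
open-loop inputs that achieves this. These inputs need not define a feedback,
because two trajectories may meet and call for different inputs. For $k\ge3$, a
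feedback can follow them up to a residual set of smaller dimension, which is
then removed by induction.

\begin{remark}
Condition \eqref{eq:test} plays the role of the inequality $n_u<k$ in
\cite{Cecilia}. Consider $\dot x=Ax+Bu$, with $A$ Hurwitz and $Ax$ inward on a
centered ellipsoid $\cS$. Let $\cS_c$ be the intersection of $\cS$ with the
controllable subspace, of dimension $n_c=n-n_u\ge1$. By Theorem~\ref{thm:test},
applied to the controllable subsystem, the sets $\cE(x)$ with $x\in\cS_c$ are
$(n_c-2)$-connected. They are not all $(n_c-1)$-connected. Otherwise, the
selection theorem used in Section~\ref{sec:suff} would give a continuous choice
of exit points, which would retract the ball $\cS_c$ onto its boundary. Hence
\eqref{eq:test} holds on $\cS_c$ exactly when $n_u<k$.
\end{remark}

\subsection{Orders one and two}

For the two lowest orders, we combine the test for $k=3$ with an open-loop
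version of item (iii).

\begin{theorem}\label{thm:low}
Let Assumptions~\ref{ass:inv} and~\ref{ass:rank} hold, let $n\ge5$ and let
$k\in\{1,2\}$. System \eqref{eq:sys} is $k$-order stabilizable on $\cS$ if and
only if both of the following hold.
\begin{enumerate}
\item[(a)] $\cE(x)$ is $(n-4)$-connected for every $x\in\cS$.
\item[(b)] There is a compact set $\cA\subset\inte\cS$ with $\cH^k(\cA)=0$ and
the following property. For every compact $K\subset\inte\cS$ and every open
$O\supset\cA$, there are $T>0$ and a continuous map $K\ni x\mapsto u_x\in\cU$
such that the solution of \eqref{eq:sys} from $x$ under $u_x$ stays in
$\inte\cS$ on $[0,T]$ and lies in $O$ at time $T$.
\end{enumerate}
\end{theorem}

This is proved in Section~\ref{sec:low}. For $n\ge5$, Theorems~\ref{thm:test}
and~\ref{thm:low} thus determine the least achievable order from open-loop data.

\subsection{Two consequences}

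The next two statements, proved in the Appendix, are subject to
Assumptions~\ref{ass:inv} and~\ref{ass:rank}.

\begin{corollary}\label{cor:vol}
Let $n\ge2$. System \eqref{eq:sys} is $n$-order stabilizable on $\cS$ if and
only if every state of $\cS$ can be reached from $\partial\cS$ with a continuous
input. In particular, if the system is controllable with continuous inputs, then
periodic feedback contracts the volume of $\cS$ at any prescribed rate.
\end{corollary}

\begin{corollary}\label{cor:lmi}
Let $G=B$ be constant and $\cS$ be convex. Suppose that $\mu<0$ and that a
symmetric matrix $W$ with $k-1$ negative and $n-k+1$ positive eigenvalues
satisfies
\begin{equation}\label{eq:lmi}
W Df(x)^\top+Df(x)W-BB^\top\prec2\mu W,\qquad x\in\cS .
\end{equation}
If $u=-\frac12B^\top W^{-1}x$ is admissible, then \eqref{eq:sys} is $k$-order
stabilizable on $\cS$ with every rate.
\end{corollary}

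The nonlinear design of \cite{Cecilia} uses a second inequality, with a positive
definite matrix, and a constraint that couples the two rates.
Corollary~\ref{cor:lmi} needs neither. In exchange, it uses
Assumption~\ref{ass:rank}, and its feedback is periodic instead of linear and
static.

\begin{remark}
Static feedback is a special case of periodic feedback, so the necessary
conditions above also constrain admissible static designs. The sufficiency
proofs use time dependence and large inputs, and give no bound on the overshoot
$b$. Conclusions specific to autonomous systems, such as convergence to
equilibria for $k=2$, do not transfer to periodic closed loops.
\end{remark}

\section{Illustrations}\label{sec:ill}

\subsection{Controllable linearizations do not determine the order}

Let $y,z,u\in\RR^d$ and $0<\varepsilon\sqrt d<3/8$. On the ball of radius $2$ in
$\RR^{2d}$, consider
\[
\dot y=y-|y|^2y+\varepsilon\tanh z,\qquad \dot z=u,
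\]
where $\tanh$ acts componentwise. The linearization along every trajectory is
controllable, and Assumption~\ref{ass:rank} holds. The feedback $u=-z$ is
admissible and its attractor lies in $\{z=0\}$. By Theorem~\ref{thm:dim}, order
$d+1$ is achievable with every rate.

Order $d$ is not achievable. For any input, $|y|$ increases on $\{|y|=1/2\}$. By
a degree argument, the image of the disc $\{|y|\le1,\ z=0\}$ always has a
$y$-projection that covers $\{|y|\le1/2\}$. Its $d$-volume therefore does not
tend to zero.

\subsection{Time dependence can lower the order}

Let $v=x_1^2+x_1x_2+x_2^2$ and $\cS=\{v+x_3^2/100\le4\}$, and consider
\[
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=x_3-x_3^3+x_2^2 .
\]
The fields $g=e_2$, $[g,f]$ and $[g,[g,f]]$ span $\RR^3$. Under $u=-x_1-x_2$ we
have $\dot v=-v$. The derivative of $v+x_3^2/100$ on $\partial\cS$ is then at
most $-\frac7{15}v+\frac1{50}(x_3^2-x_3^4)<0$, so this feedback is admissible.

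No admissible static feedback $\kappa$ gives $1$-contraction. On each of the
three segments $\{x_2=0,\ x_3=c\}\cap\cS$, $c\in\{0,\pm1\}$, the closed-loop
field is $\kappa(x)e_2$. Admissibility forces $x_1\kappa<0$ at both ends, so each
segment contains an equilibrium.

Periodic feedback does give $1$-contraction. First, $u=-x_1-x_2$ brings $\cS$
close to $\{x_1=x_2=0,\ |x_3|\le1\}$. Next, add the term $\Omega\cos\Omega t$,
cut off near $\partial\cS$. For large $\Omega$, $x_1$ stays small and $x_2$ stays
close to $\sin\Omega t$. By averaging, $x_3$ approximately obeys
$\dot x_3=x_3-x_3^3+\frac12$, whose right-hand side exceeds $0.1$ for $x_3\le1$.
Hence $x_3$ is positive after a fixed time. Once the added term is smoothly
switched off, all states converge uniformly to $(0,0,1)$. Theorem~\ref{thm:dim}
applies with $k=1$. In particular, that theorem would be false if
Definition~\ref{def:stab} required static feedback.

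\section{Technical results}\label{sec:tools}

\subsection{Normalization}\label{sec:norm}

No statement depends on the system outside $\cS$. We may thus assume that $f$ and
$G$ have compact support and that feedbacks are bounded on bounded time
intervals. Assumption~\ref{ass:inv} and a partition of unity give a compactly
supported admissible feedback $\kappa_0(x)$. We replace $f$ by $f+G\kappa_0$.
This preserves Assumption~\ref{ass:rank}. It changes inputs by subtracting
$\kappa_0$ along the solution, which is a homeomorphism of $\cU$ depending
continuously on the initial state.

We also append the input fields $\zeta e_1,\dots,\zeta e_n$, where $\zeta$ is
smooth, zero on $\cS$, positive elsewhere, and equal to one far from $\cS$. They
have no effect on $\cS$ and multiply $\cE(x)$ by a contractible factor. From now
on, $f$ is inward, the fields $f,g_l$ and their derivatives are bounded, and the
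rank condition holds on all of $\RR^n$. Small inputs are then admissible, and so
is the product of an admissible feedback with a smooth function valued in
$[0,1]$.

For $\sigma=\pm1$, let $\Sigma_\sigma$ be the system $\dot x=\sigma(f+Gu)$. A
\emph{closed-loop map} of duration $T$ is its flow from time $0$ to time $T$
under a bounded admissible feedback that vanishes near $t=0$ and $t=T$.
Admissibility always refers to $f+G\kappa$. The closed-loop maps of $\Sigma_-$
are thus the inverses of those of $\Sigma_+$.

Let $\cM_\sigma(T)$ be the closure, for $C^1$ convergence on compact sets, of the
set of closed-loop maps of duration at most $T$. The set
$\cM_\sigma=\bigcup_T\cM_\sigma(T)$ is closed under composition. Its elements
need not be invertible, and those of $\cM_+$ map $\cS$ into itself.

We use standard facts on semialgebraic sets \cite{BCR}. They are finite unions
of smooth manifolds, and the compact ones are triangulable. Closures and
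injective semialgebraic maps preserve dimension, and semialgebraic maps do not
increase it. If a set of dimension $d$ is mapped semialgebraically to $\RR^p$,
the fibers have dimension at most $d-p$ outside a semialgebraic set of dimension
smaller than $p$.

\subsection{Maps that feedback can realize}

Lemmas~\ref{lem:pulse}--\ref{lem:corr} hold for both signs $\sigma$.

\begin{lemma}\label{lem:pulse}
Let $a(s,x)$ be a smooth function that vanishes for $x$ outside a compact subset
of $\inte\cS$. The flow of $a(s,x)g_l(x)$ from $s=0$ to $s=1$, called a
\emph{pulse}, belongs to $\cM_\sigma(T)$ for every $T>0$.
\end{lemma}

\begin{proof}
After reparametrizing $s$, the function $a$ vanishes near $s=0$ and $s=1$. The
feedback $\sigma\varepsilon^{-1}a(t/\varepsilon,x)e_l$ vanishes on $\partial\cS$,
so it is admissible. In the time $s=t/\varepsilon$, the closed-loop field is
$ag_l+\sigma\varepsilon f$. Let $\varepsilon\to0$.
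\end{proof}

Let $u$ be an input on $[0,T]$, with flow $E_t$. It is \emph{nonsingular at $x$}
if the vectors $DE_t(x)^{-1}g_l(E_t(x))$, $0<t<T$, $1\le l\le m$, span $\RR^n$.
Equivalently, the derivative of the final state with respect to input variations
in $C_c^\infty((0,T),\RR^m)$ is onto. The next lemma is a version of results in
\cite{Sontag,Coron94}, proved here for completeness.

\begin{lemma}\label{lem:nonsing}
For every compact $K\subset\RR^n$ and all $T,\varepsilon>0$, some
$u\in C_c^\infty((0,T),\RR^m)$ with $\sup|u|<\varepsilon$ is nonsingular at every
point of $K$.
\end{lemma}

\begin{proof}
Call \emph{extremal} of $u$ a solution $(x,p)$ on $[0,T]$ of
\[
\dot x=\sigma(f+Gu),\qquad \dot p=-\sigma p\,D_x(f+Gu),
\]
with $x(0)\in K$ and $|p(0)|=1$. Let $N_r$ be the set of pairs $(x,p)$ with
$pX(x)=0$ for all $X\in\cB_r$. Say that $u$ is \emph{$r$-good} if none of its
extremals stays in $N_r$. Then $1$-good means nonsingular on $K$. By the rank
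condition, $u=0$ is $r$-good for large $r$.

Let $u$ be smooth and $(r+1)$-good, and let $\eta>0$. Choose a smooth periodic
function $w$ with zero mean and $|w|\le\eta$ that takes all the values
$\pm\eta e_l$. We claim that $u^j(t)=u(t)+w(jt)$ is $r$-good for some integer
$j$. Otherwise, each $u^j$ has an extremal in $N_r$. The equations are affine in
the input and $u^j\to u$ weakly, so a subsequence converges uniformly to an
extremal of $u$ in $N_r$. Differentiating $pX=0$ along the $j$-th extremal gives
\[
p[f,X]+\textstyle\sum_l\big(u_l(t)+w_l(jt)\big)\,p[g_l,X]=0,\qquad X\in\cB_r .
\]
Each value $\pm\eta e_l$ is taken within $O(1/j)$ of any given time. The limit
extremal therefore satisfies this identity with $w(jt)$ replaced by each of these
values. It thus stays in $N_{r+1}$, a contradiction.

Descending induction gives an arbitrarily small smooth $1$-good input. By the
same compactness argument, it remains $1$-good when cut off close enough to $0$
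and $T$.
\end{proof}

A \emph{probing map on $K$} is the time-$T$ flow $E$ of an input as in
Lemma~\ref{lem:nonsing} that is small enough to be admissible. It can be taken
uniformly close to the identity by choosing $T$ small.

\begin{lemma}\label{lem:corr}
Let $E$ be a probing map on $K$. If a smooth map $\vartheta$ is supported in $K$
and sufficiently $C^1$-close to the identity, then $E\circ\vartheta$ is a
closed-loop map.
\end{lemma}

\begin{proof}
Let $u$ generate $E$. Given $v_1,\dots,v_p\in C_c^\infty((0,T),\RR^m)$, let
$E_t(x,\lambda)$ be the solution from $x$ under $u+\sum_i\lambda_iv_i$. By
compactness, the $v_i$ can be chosen so that $J(x)=D_\lambda E_T(x,0)$ is onto
near $K$. Apply the implicit function theorem to $\xi\mapsto E_T(x,J(x)^\top\xi)$.
This gives a smooth function $\lambda(x,y)$, for $x$ near $K$ and $y$ near $x$,
such that
\[
\lambda(x,x)=0,\qquad E_T(x,\lambda(x,y))=E(y).
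\]
The function $\ell(x)=\lambda(x,\vartheta(x))$, extended by zero, is smooth and
tends to zero in $C^1$ as $\vartheta\to\id$. The maps $\psi_t(x)=E_t(x,\ell(x))$
are therefore diffeomorphisms. They form the flow of the admissible feedback
$u(t)+\sum_i\ell_i(\psi_t^{-1}(x))v_i(t)$, and $\psi_T=E\circ\vartheta$.
\end{proof}

We often use the following consequence. Let $\varphi,\varphi'$ be
diffeomorphisms of $\RR^n$, and let $Y$ be compact with
$\varphi^{-1}(Y)\subset\inte K$. By a cutoff, every smooth map that is
sufficiently $C^1$-close to $\varphi'E\varphi^{-1}$ on $\varphi(K)$ coincides on
$Y$ with $\varphi'E\vartheta\varphi^{-1}$, for some $\vartheta$ as in the lemma.
In particular, $\varphi'E\vartheta\varphi^{-1}$ can be made polynomial on $Y$.

\begin{lemma}\label{lem:null}
Let $\cA\subset\RR^n$ be compact with $\cH^k(\cA)=0$.
\begin{enumerate}
\item[(a)] If $M$ is a manifold of dimension at most $n-k$ and
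$\Theta:\RR^n\times M\to\RR^n$ is locally Lipschitz, then $\Theta(\cA\times M)$
has zero Lebesgue measure.
\item[(b)] If $Z$ is compact and semialgebraic with $\dim Z\le n-k$, there are
closed-loop maps $F$ of $\Sigma_+$, arbitrarily close to the identity in the
uniform norm, with $F(\cA)\cap Z=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cover $\cA$ by balls of radii $r_i\le1$ with $\sum r_i^k$ arbitrarily small.
The product of the $i$-th ball with a fixed compact cube in a chart of $M$ is
covered by $O(r_i^{k-n})$ sets of diameter $O(r_i)$. Its image therefore has
measure $O(r_i^k)$.

(b) Let $E$ be a probing map on a compact neighborhood of $\cA$. By (a), the set
$\{E^{-1}(z)-x:z\in Z,\ x\in\cA\}$ has measure zero. Apply Lemma~\ref{lem:corr}
with $\vartheta$ equal, near $\cA$, to the translation by a small vector outside
this set.
\end{proof}

\section{Proof of the dimension criterion}\label{sec:proof1}

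All three theorems pass through the following property.

\smallskip
\noindent$(P_k)$\ \emph{For every compact semialgebraic $Z\subset\RR^n$ with
$\dim Z\le n-k$, there is $F\in\cM_+$ with $F(\cS)\cap Z=\emptyset$.}

\subsection{Flattening the domain}

\begin{proposition}\label{prop:flat}
If $(P_k)$ holds, then some $F\in\cM_+$ maps $\cS$ into a compact semialgebraic
subset of $\inte\cS$ of dimension smaller than $k$.
\end{proposition}

\begin{proof}
\emph{Step 1: time slots.} A probing map of $\Sigma_+$ on a large ball sends
$\cS$ into $\inte\cS$. Hence there are a compact neighborhood $\cS^+$ of $\cS$
and a probing map $E$ on $\cS^+$ with $E(\cS^+)\subset\inte\cS$. Let $E_t$,
$0\le t\le T$, be its flow and $E^i$ its iterates.

For $i\ge1$, say that $\vartheta$ \emph{fits slot $i$} if
$E^{i+1}\vartheta E^{-i}\in\cM_+(T+1)$. If $\vartheta_i$ fits slot $i$ for
$i=1,\dots,N$, then
\begin{equation}\label{eq:slots}
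E^{N+1}\circ\vartheta_N\circ\dots\circ\vartheta_1\in\cM_+ .
\end{equation}
Let $\cX_i$ be the set of pull-backs of the fields $g_l$ by the maps $E_tE^i$,
$0<t<T$. It spans $\RR^n$ at each point of $\cS^+$. Two kinds of maps fit
slot~$i$.
\begin{enumerate}
\item[(A)] Smooth maps supported in $\cS^+$ and sufficiently $C^1$-close to the
identity.
\item[(B)] Finite compositions of flows of fields $a(s,x)X(x)$ with
$X\in\cX_i$, whose supports lie in pairwise disjoint compact subsets of $\cS^+$,
and $C^1$ limits of such compositions.
\end{enumerate}
Kind (A) follows from Lemma~\ref{lem:corr}. For kind (B), conjugation by
$E_tE^i$ turns each flow into a pulse, which we insert into $E$ at time $t$. The
flows commute, so they can be ordered by $t$. The pieces of $E$ between pulses
are limits of closed-loop maps, obtained by cutting off the input near their
ends.

\emph{Step 2: moving along straight lines.} A \emph{slide} in the direction
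$e\ne0$ is a map $x\mapsto x+w(x)e$, where $w$ is $C^1$ with compact support and
$Dw\,e\ge-1$. If $w$ is smooth and $Dw\,e>-1$, the isotopy $x+sw(x)e$ shows that
the slide is the flow of a field $a(s,x)e$. By scaling and mollifying $w$, every
slide is a $C^1$ limit of such flows.

Consider the closed cubes $C$ of the grid $r\ZZ^n$ that meet $\cS$. Write $x_C$
for the center and $\lambda C$ for the concentric dilate. Take $r$ so small that
$3C\subset\cS^+$. Color the cubes with $c=1,\dots,3^n$ according to their indices
modulo $3$. Cubes of one color have dilates $3C$ with disjoint interiors. Order
the pairs $(c,j)$, $1\le j\le n$, lexicographically, and give each pair three
consecutive slots. The total number $N=3n\cdot3^n$ of slots does not depend on
$r$.

For a cube $C$ of color $c$, choose successively fields $X_1,\dots,X_n$ that are
independent at $x_C$, where $X_j\in\cX_i$ and $i$ is the middle slot of $(c,j)$.
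Put $e_j^C=X_j(x_C)$. By compactness of $\cS^+$, the fields can be drawn from a
finite set and $|e_j^C|$ can be bounded below, both independently of $r$.

For each $(c,j)$, let $V_{c,j}$ be a composition of slides, one for each cube $C$
of color $c$, in the direction $e_j^C$ and with compact support in $\inte 2C$.
Let $\Pi$ be the map obtained by applying the $V_{c,j}$ in order. We claim that,
for $r$ small enough and any such slides,
\begin{equation}\label{eq:Pi}
E^{N+1}\circ\Pi\in\cM_+ .
\end{equation}

Fix $(c,j)$ and $C$, and write $e=e_j^C$. The map
\[
\varphi(x_C+se+v)=\exp(sX_j)(x_C+v),\qquad v\perp e,
\]
satisfies $\varphi(x_C)=x_C$, $D\varphi(x_C)=I$ and $D\varphi\,e=X_j\circ\varphi$.
Its second derivatives on $3C$ are bounded independently of $C$ and $r$. Cutting
off $\varphi-\id$ at scale $r$ gives a map that is supported in $\inte3C$, equals
$\varphi$ on $2C$, and is $O(r)$-close to the identity in $C^1$. Let $\vartheta$
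be the composition of these maps over the cubes of color $c$. For small $r$, both
$\vartheta$ and $\vartheta^{-1}$ are of kind (A) in all $N$ slots. Moreover,
$\vartheta V_{c,j}\vartheta^{-1}$ is of kind (B) in the middle slot of $(c,j)$.
The identity
$V_{c,j}=\vartheta^{-1}\circ(\vartheta V_{c,j}\vartheta^{-1})\circ\vartheta$ and
\eqref{eq:slots} prove \eqref{eq:Pi}. We fix such an $r$.

\emph{Step 3: the slides.} For each $C$, let $\xi_1,\dots,\xi_n$ be the linear
coordinates in the basis $(e_j^C)$. Fix a $C^1$ semialgebraic function $\rho_C$
with values in $[0,1]$, equal to $1$ on $\frac32C$, and with compact support in
$\inte2C$.

Let $\Gamma=\theta+\delta\ZZ$, and let $q_0(s)$ be the midpoint of the component
of $\RR\setminus\Gamma$ that contains $s$. For $0<\eta<\delta/2$, choose a
nondecreasing, piecewise polynomial $C^1$ function $q_\eta$ that is the identity
near $\Gamma$ and equals $q_0$ at distance at least $\eta$ from $\Gamma$. On $2C$,
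let $V_{c,j}$ change only the coordinate $\xi_j$, by
\begin{equation}\label{eq:slide}
\begin{aligned}
\xi_j&\mapsto(1-\bar\rho)\,\xi_j+\bar\rho\,q_\eta(\xi_j),\\
\bar\rho&=\rho_C(\xi_1,\dots,q_0(\xi_j),\dots,\xi_n).
\end{aligned}
\end{equation}
This is the identity near $\{\xi_j\in\Gamma\}$, and elsewhere $\bar\rho$ is
locally independent of $\xi_j$. Hence \eqref{eq:slide} is a semialgebraic slide.
It moves points by at most $\delta|e_j^C|$. Fix $\delta$ so small that the
supports lie in $\inte 2C$ and $(n3^n+1)\,\delta\max|e_j^C|<r/4$. Each pair
$(c,j)$ still has its own parameters $\theta$ and $\eta$. We need the following
fact.

\smallskip
\noindent$(*)$\ \emph{Let $Y$ be compact and semialgebraic. For a suitable
$\theta$, there is a compact semialgebraic $Y'$ with $\dim Y'\le\dim Y$ such that
every compact $K$ disjoint from $Y'$ satisfies $V_{c,j}(K)\cap Y=\emptyset$ for
all small $\eta$.}
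\smallskip

Let $V^0$ be given by \eqref{eq:slide} with $q_0$ in place of $q_\eta$. Define
$Y'$ as the union of $Y$ and, for each cube of color $c$, of two sets:
\begin{itemize}
\item the points of $2C$ with $\xi_j\in\Gamma$ whose line in the direction
$e_j^C$ meets $Y$;
\item the closure of $\{x\in2C:\xi_j\notin\Gamma,\ V^0(x)\in Y\}$.
\end{itemize}
The first set has dimension at most $\dim Y$. The map $V^0$ is injective where
$\bar\rho<1$. Where $\bar\rho=1$, it collapses segments onto the hyperplanes
$\{\xi_j\in\Gamma+\delta/2\}$. For all but finitely many $\theta\in[0,\delta)$,
these hyperplanes meet $Y$ in dimension at most $\dim Y-1$. The second set then
has dimension at most $\dim Y$ too.

Suppose that $x_\nu\in K$ is sent into $Y$ for parameters $\eta_\nu\to0$. Since
$x_\nu\notin Y$, we may assume that all $x_\nu$ lie in one cube $2C$ and converge
to $x\in K$. If $\xi_j(x)\in\Gamma$, then $x$ is in the first set. Otherwise, the
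slide equals $V^0$ near $x$ for large $\nu$, so $x$ is in the second set. Both
cases contradict $K\cap Y'=\emptyset$, which proves $(*)$.

\emph{Step 4: choice of the parameters.} Let $Z_c$ be the union, over the cubes
of color $c$, of the points of $2C$ at which at least $k$ of the coordinates
$\xi_j$ lie in their grids. Then $\dim Z_c\le n-k$.

We choose the offsets $\theta$ in reverse order, starting from $Y=\emptyset$ and
the last color. For color $c$, apply $(*)$ successively to $j=n,\dots,1$, and
then add $Z_c$ to the resulting set. This ends with a compact semialgebraic set
$Z$ of dimension at most $n-k$ that does not depend on the parameters $\eta$.

By $(P_k)$, some $F_0\in\cM_+$ satisfies $F_0(\cS)\cap Z=\emptyset$. Subdividing
the cubes $C$ gives a compact semialgebraic set $K$ with
$F_0(\cS)\subset K\subset\bigcup C$ and $K\cap Z=\emptyset$. Now choose the
parameters $\eta$ in forward order, so that the successive images of $K$ miss the
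sets just constructed. In particular, the image $K_c$ at the start of color $c$
misses $Z_c$. By compactness, we may take the parameters $\eta$ of that color so
small that each point of $K_c\cap2C$ has at least $n-k+1$ coordinates at distance
greater than $\eta$ from their grids.

Let $x\in K$ lie in a cube $C$ of color $c$. By the choice of $\delta$, its
successive images, and the points where $\rho_C$ is evaluated, lie in
$\inte\frac32C$. Near the image of $x$ in $K_c$, the slides of color $c$ thus
compose to the map that applies a function $q_\eta$ to each coordinate. At least
$n-k+1$ of these functions are locally constant there. Hence $\rank D\Pi<k$ on
$K$. Since $K$ splits into finitely many manifolds on which $\Pi$ is smooth of
constant rank, $\dim\Pi(K)<k$.

Finally, Lemma~\ref{lem:corr} gives a closed-loop map $E\vartheta$ such that
$E\vartheta E^{N+1}$ is polynomial on $\Pi(K)\subset\inte\cS^+$. The image of
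$\Pi(K)$ under this map lies in $\inte\cS$. By \eqref{eq:Pi}, we can take
$F=E\vartheta E^{N+1}\Pi F_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}

We show (i)$\Rightarrow$(iii)$\Rightarrow(P_k)\Rightarrow$(ii). The implication
(ii)$\Rightarrow$(i) is trivial.

\emph{(i)$\Rightarrow$(iii).} Let $F$ be the period map starting at time $0$. The
sets $F^j(\cS)$ decrease to
\begin{equation}\label{eq:att}
\cA=\textstyle\bigcap_{j\ge0}F^j(\cS)\subset\inte\cS ,
\end{equation}
and $F(\cA)=\cA$. The Douady--Oesterl\'e theorem \cite{DO} states that a compact
set mapped onto itself by a $C^1$ map $\Psi$, with $\omega_k(D\Psi)<1$ on that
set, has Hausdorff dimension smaller than $k$. By \eqref{eq:omega}, it applies to
a power of $F$.

\emph{(iii)$\Rightarrow(P_k)$.} Given $Z$, Lemma~\ref{lem:null}(b) provides $F_1$
with $F_1(\cA)\cap Z=\emptyset$. Some admissible feedback maps $\cS$ into
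$F_1^{-1}(\RR^n\setminus Z)$. It still does so after being cut off close enough
to the initial and final times. Compose the resulting closed-loop map with $F_1$.

\emph{$(P_k)\Rightarrow$(ii).} Let $F\in\cM_+(T)$ be given by
Proposition~\ref{prop:flat}. Then $\rank DF<k$ on $\inte\cS$, so $\omega_k(DF)=0$
on $\cS$. Given $a>0$, some closed-loop map $\tilde F$ of duration at most $T$
satisfies $\omega_k(D\tilde F)\le e^{-aT}$ on $\cS$. Its feedback, repeated
periodically, is smooth and admissible. Since $\omega_k$ is submultiplicative,
\eqref{eq:omega} follows. \hfill$\square$

\section{Proofs of the open-loop conditions}\label{sec:proof23}

\subsection{From open-loop families to feedback}

\begin{proposition}\label{prop:engulf}
Let $\sigma=\pm1$. Let $0\le j\le n-3$, or let $j=0$ and $n=2$. Consider a
compact semialgebraic set $Z$ with $\dim Z\le j$, a continuous map
$Z\ni z\mapsto u_z\in\cU$, a function $\chi\in C_c^\infty(\inte\cS)$ and an open
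set $O$. Suppose that, for some $T$, all the solutions of
\begin{equation}\label{eq:cut}
\dot x=\sigma\big(f(x)+\chi(x)G(x)u_z(t)\big),\quad x(0)=z\in Z,
\end{equation}
satisfy $x(T)\in O$. Then there is a compact semialgebraic set $R$ with
$\dim R\le j-1$ such that, for every open $U\supset R$, some $F\in\cM_\sigma$
satisfies $F(Z)\subset O\cup U$.
\end{proposition}

The point is that the residual set $R$ is fixed before $U$ is chosen.

\begin{proof}
Let $Q=(-1,1)^n$, and let $\pi:\RR^n\to\RR^{n-1}$ delete the first coordinate.

\emph{Step 1: discretization.} Call a diffeomorphism $\varphi$ of $\RR^n$ a
\emph{box for $g_l$} if $\varphi^{-1}(\bar Q)\subset\inte\cS$ and $\varphi_*g_l$
is a constant nonzero multiple of $e_1$ on $Q$. Every point of $\inte\cS$ where
$g_l\neq0$ lies in $\varphi^{-1}(Q)$ for some box. This follows from the flow-box
theorem, because a germ of diffeomorphism extends to $\RR^n$. Hence $\chi g_l$ is
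a uniform limit of finite sums of fields $\rho g_l$, where each $\rho$ is smooth
with compact support in a set $\varphi^{-1}(Q)$.

Make this approximation in \eqref{eq:cut} and apply the Lie--Trotter splitting,
which converges uniformly in $z$. The final state is then approximated by a
finite sequence of moves of two types. One is the flow of $\sigma f$ for a
nonnegative time. The other is the flow of a field $\rho g_l$ for a time that
depends continuously on $z$. Reading the moves of the second type in their boxes
$\varphi_1,\dots,\varphi_N$, we obtain
\begin{equation}\label{eq:itin}
y_0(z)=z,\qquad y_{i+1}(z)=\Lambda_i(y_i(z))+a_i(z)e_1,
\end{equation}
for $0\le i<N$. Here $a_i:Z\to\RR$ is continuous, and
$\Lambda_i=\varphi_{i+1}\Delta_i\varphi_i^{-1}$ for $0\le i\le N$, where
$\varphi_0=\varphi_{N+1}=\id$ and $\Delta_i\in\cM_\sigma$ is a flow map of
$\sigma f$. Moreover,
\begin{equation}\label{eq:open}
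\begin{gathered}
\Lambda_i(y_i(z)),\ y_{i+1}(z)\in Q\quad\text{for }z\in\supp a_i,\\
\Lambda_N(y_N(Z))\subset O .
\end{gathered}
\end{equation}

These conditions persist under small changes of the $\Lambda_i$ on a large ball,
and under small changes of the $a_i$ that do not enlarge their supports. The maps
$y_i$ are always recomputed from \eqref{eq:itin}. All changes below are made
within this tolerance. First, approximate $a_i$ within $\varepsilon$ by a
polynomial $p$, and replace it by $\operatorname{sgn}(p)\max(|p|-\varepsilon,0)$.
The $a_i$ are now semialgebraic.

\emph{Step 2: general position.} We modify $\Lambda_0,\Lambda_1,\dots$ in turn,
so that each $y_i$ is semialgebraic. At the same time we construct compact
semialgebraic sets $R_i$ such that
\begin{equation}\label{eq:inv}
\dim R_i\le j-1,\qquad \dim D_i\le j-2,
\end{equation}
where $D_i$ is the set of $z\in Z$ with
$y_i(z)\in R_i\cup y_i(Z\setminus\{z\})$. We start from $R_0=D_0=\emptyset$ and
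write $Y_i=y_i(Z)\cup R_i$.

Assume that $y_i$ and $R_i$ have been constructed. Take a probing map $E$, close
to the identity, on a ball whose interior contains $\varphi_i^{-1}(Y_i)$. Let $P$
be a polynomial map that is $C^1$-close to $\varphi_{i+1}\Delta_iE\varphi_i^{-1}$
on the image of that ball. By Lemma~\ref{lem:corr}, for every small matrix
$L\in\RR^{n\times n}$ we can replace $\Lambda_i$ by a diffeomorphism
$\varphi_{i+1}\Delta_iE\vartheta\varphi_i^{-1}$ that equals $x\mapsto P(x)+Lx$ on
$Y_i$. After this replacement, we still have
\begin{equation}\label{eq:real}
\varphi_{i+1}^{-1}\Lambda_i\varphi_i\in\cM_\sigma .
\end{equation}

For distinct $x,x'\in Y_i$, the equation $\pi\Lambda_i(x)=\pi\Lambda_i(x')$
imposes $n-1$ independent affine conditions on $L$. The triples $(x,x',L)$ that
satisfy it form a semialgebraic set of dimension at most $2j+n^2-(n-1)$. We can
therefore fix $L$ so that the set of such pairs $(x,x')$ has dimension at most
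\begin{equation}\label{eq:count}
2j-n+1\le j-2 .
\end{equation}
This is where $j\le n-3$ is used. If $j=0$ and $n=2$, then $2j-n+1<0$, so the set
of pairs is empty and again has dimension at most $j-2$.

For $i<N$, write $\tilde y=\Lambda_i\circ y_i$ and $\tilde R=\Lambda_i(R_i)$. Let
$D$ be the closure of
\[
\big\{z\in Z:\ \pi\tilde y(z)\in\pi(\tilde R)\cup
\pi\tilde y(Z\setminus\{z\})\big\}.
\]
If $z$ is in the displayed set but not in $D_i$, then $y_i(z)$ belongs to one of
the pairs counted in \eqref{eq:count}. Since $y_i$ is injective outside $D_i$, we
get $\dim D\le j-2$. Define
\[
R_{i+1}=\tilde R\cup\big(\bar Q\cap\pi^{-1}(\pi\tilde y(D))\big).
\]
Then $\dim R_{i+1}\le j-1$. Since $\pi y_{i+1}=\pi\tilde y$, we also have
$D_{i+1}\subset D$. Thus \eqref{eq:inv} holds at the next index.

\emph{Step 3: one pulse.} Let $i<N$ and let $U'\supset Y_{i+1}$ be open. We claim
that there is $a\in C_c^\infty(Q)$ such that the time-one flow $V$ of $ae_1$
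satisfies $V(\Lambda_i(Y_i))\subset U'$.

The compact set $\pi(\bar Q\setminus U')$ misses $\pi\tilde y(D)$, because
$R_{i+1}\subset U'$. Hence
\[
Z'=\{z\in Z:\ \pi\tilde y(z)\in\pi(\bar Q\setminus U')\}
\]
is compact and disjoint from $D$. The map $\pi\tilde y$ thus embeds $Z'$ in the
complement of $\pi(\tilde R)$. We obtain a continuous function on the compact set
$\pi\tilde y(Z')\cup\pi(\tilde R)$ by assigning the value $a_i(z)$ to
$\pi\tilde y(z)$ and the value $0$ to $\pi(\tilde R)$. Approximate it uniformly
by a smooth function $\alpha$ on $\RR^{n-1}$.

By \eqref{eq:open}, there is an open cube with closure in $Q$ that contains
$\tilde y(z)$ and $y_{i+1}(z)$ for all $z\in\supp a_i$. Let
$\rho\in C_c^\infty(Q)$ take values in $[0,1]$ and equal $1$ on that cube. Put
$a=(\alpha\circ\pi)\rho$. If the approximation is good enough, $V$ moves
$\tilde R$ arbitrarily little, and sends $\tilde y(z)$ arbitrarily close to
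$y_{i+1}(z)$ for $z\in Z'$. These images lie in $U'$.

Now let $z\notin Z'$. If $\tilde y(z)\in Q$, the whole segment
$\bar Q\cap\pi^{-1}(\pi\tilde y(z))$ lies in $U'$, and $V$ preserves it. If
$\tilde y(z)\notin Q$, then $V$ fixes this point. In that case $a_i(z)=0$ by
\eqref{eq:open}, so $\tilde y(z)=y_{i+1}(z)\in U'$. The claim follows.

\emph{Step 4: conclusion.} Put $R=\Lambda_N(R_N)$. Given an open $U\supset R$,
the open set $U_N=\Lambda_N^{-1}(O\cup U)$ contains $Y_N$. For $i=N-1,\dots,0$,
let $V_{i+1}$ be given by Step 3 with $U'=U_{i+1}$, and put
$U_i=(V_{i+1}\Lambda_i)^{-1}(U_{i+1})\supset Y_i$. Since $Y_0=Z$, the map
\[
F=\Lambda_NV_N\Lambda_{N-1}\cdots V_1\Lambda_0
\]
sends $Z$ into $O\cup U$. It is a composition of the maps \eqref{eq:real} and of
the pulses $\varphi_i^{-1}V_i\varphi_i$, so it belongs to $\cM_\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}\label{sec:suff}

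For an entry input, $h(y(t))$ is positive before the exit time $\tau$ and has a
negative derivative at $\tau$. Hence
\[
\cG=\{(x,u)\in\cS\times\cU:\ u\in\cE(x)\}
\]
is open in $\cS\times\cU$, and $\tau$ is continuous on $\cG$.

\smallskip
\noindent\emph{Sufficiency.} We use Michael's selection theorem
\cite[Theorem~1.2]{Michael}. Consider a lower semicontinuous set-valued map from
a compact metric space of covering dimension at most $d+1$ to a complete metric
space. If its values are closed and $d$-connected, and form an equi-locally
$d$-connected family, then it has a continuous selection.

The space $\cG$ is completely metrizable, and the sets $\{x\}\times\cE(x)$ are
closed in it. Locally, $\cG$ is the product of an open subset of $\cS$ and a
convex open subset of $\cU$. This gives lower semicontinuity and equi-local
connectedness. By \eqref{eq:test}, entry inputs can therefore be chosen
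continuously on any compact subset of $\cS$ of covering dimension at most $n-k$.

We prove by induction on $j\le n-k$ that every compact semialgebraic set $Z$ with
$\dim Z\le j$ is sent into $O=\RR^n\setminus\cS$ by a closed-loop map of
$\Sigma_-$. The inverse map then gives $(P_k)$, and Section~\ref{sec:proof1}
concludes. The case $j=-1$ is trivial.

For $j\ge0$, choose $u_z\in\cE(z)$ continuously on $Z\cap\cS$. Extend it to a
continuous map $Z\to\cU$ by Dugundji's extension theorem. Near the exit point and
the exit time of each trajectory, both $-f$ and $-f-Gu_z(t)$ decrease $h$ at a
definite rate. So do their convex combinations, and by compactness this holds
uniformly in $z\in Z\cap\cS$.

Take $\chi\in C_c^\infty(\inte\cS)$ with values in $[0,1]$ and equal to $1$ on
$\{h\ge\eta\}$. The solution of \eqref{eq:cut} with $\sigma=-1$ follows the
original one until $h\le\eta$. For small $\eta$, this happens only near the exit
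time, and the solution then leaves $\cS$ within a time $O(\eta)$. No solution of
\eqref{eq:cut} passes from $O$ to $\cS$, because the field equals $-f$ on
$\partial\cS$. All solutions thus lie in $O$ at a common time.

Since $j\le n-k$, Proposition~\ref{prop:engulf} applies and yields a set $R$ with
$\dim R\le j-1$. By induction, a closed-loop map $\Psi$ of $\Sigma_-$ sends $R$
into $O$. It also sends $O$ into $O$, so $U=\Psi^{-1}(O)$ contains $O\cup R$. The
proposition gives $F\in\cM_-$ with $\Psi F(Z)\subset O$. By compactness, any
closed-loop map close enough to $\Psi F$ has the same property. This completes
the induction.

\smallskip
\noindent\emph{Necessity.} Let $1\le k\le n$. Let $\kappa$ be a periodic
admissible feedback that satisfies \eqref{eq:vol}, and let $\cA$ be the set
\eqref{eq:att}, so that $\cH^k(\cA)=0$. From any point of $\cS\setminus\cA$, the
solution of $\dot y=-f(y)-G(y)\kappa(-t,y)$ reaches $\partial\cS$, and it does so
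transversally.

For $x\in\partial\cS$, the set $\cE(x)$ is nonempty and convex. Fix
$x\in\inte\cS$. Let $\beta:\RR\to[0,1]$ be smooth, with $\beta=0$ on
$(-\infty,-1]$ and $\beta=1$ on $[0,\infty)$. For $s\ge\gamma>0$ and $u\in\cU$,
let $H_su\in\cU$ be the input produced along \eqref{eq:rev} by the law
\[
\Big(1-\beta\big(\tfrac{t-s}\gamma\big)\Big)u(t)
+\beta\big(\tfrac{t-s}\gamma\big)\,\kappa(s-t,y).
\]
This law hands over from $u$ to $\kappa$ during $[s-\gamma,s]$. With
$H_\infty u=u$, the map $(s,u)\mapsto H_su$ is continuous. Moreover, $H_su$
depends only on the restriction of $u$ to $[0,s]$.

For small $\varepsilon>0$, let $\bar u\in C_c^\infty((0,\varepsilon),\RR^m)$ be
nonsingular at $x$ for $\Sigma_-$, with $|\bar u|<1$. Small variations of
$\bar u$ move $y(\varepsilon)$ over an open subset of $\inte\cS$, so we can
arrange $y(\varepsilon)\notin\cA$. Then $H_\varepsilon\bar u\in\cE(x)$ for small
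$\gamma$. Thus $\cE(x)$ is nonempty.

Now let $p\mapsto u_p$ be a continuous map $\mathbb S^j\to\cE(x)$, with
$0\le j\le n-k-1$. We first deform it by three straight-line homotopies. They
stay in $\cE(x)$ because $\cG$ is open and $\mathbb S^j$ is compact.
\begin{enumerate}
\item Using a fine partition of unity, make $u_p$ a finite combination of fixed
inputs with coefficients that are smooth in $p$.
\item Replace $u_p(t)$ by $\bar u(t)+\beta(t/\varepsilon-2)u_p(t)$, with
$\varepsilon$ small. Along the homotopy, the input is unchanged after time
$2\varepsilon$, and until then the state stays within $O(\varepsilon)$ of $x$.
All inputs now agree on $[0,\varepsilon]$.
\item Let $\Psi_{p,s}$ be the flow of \eqref{eq:rev} under $u_p$ from time
$\varepsilon$ to time $s$. Since $j+1\le n-k$, Lemma~\ref{lem:null}(a) shows that
the union of the sets $\Psi_{p,s}^{-1}(\cA)$, over $p\in\mathbb S^j$ and
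$s\ge\varepsilon$, has measure zero. Vary $\bar u$ slightly to move the common
state at time $\varepsilon$ off this union.
\end{enumerate}
The resulting solutions satisfy $y_p(s)\notin\cA$ for all $p$ and all
$s\ge\varepsilon$. Let $\tau_p$ be their exit times.

We claim that, for small $\gamma$, $H_su_p\in\cE(x)$ for all $p$ and all
$s\in[\varepsilon,\infty]$. If $s-\gamma\ge\tau_p$, the input is unchanged up to
the exit time. Otherwise, the new solution is $O(\gamma)$-close to $y_p$ on
$[0,s]$, uniformly in $p$ and $s$. A contact with $\partial\cS$ during $[0,s]$
can then occur only near the time $\tau_p$ and the point $y_p(\tau_p)$. There,
both $f+Gu_p(t)$ and $f+G\kappa$ are inward, so the contact is as required by
Definition~\ref{def:entry}. If no contact occurs, the state at time $s$ lies in
$\inte\cS\setminus\cA$, and $\kappa$ takes it to the boundary transversally. This
proves the claim.

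Letting $s$ decrease from $\infty$ to $\varepsilon$ deforms $p\mapsto u_p$ within
$\cE(x)$ into $p\mapsto H_\varepsilon u_p$, which is constant. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:low}

\noindent\emph{Necessity.} Item (a) follows from Theorem~\ref{thm:test}, since
$n-k-1\ge n-4$. For (b), take the set \eqref{eq:att} and the inputs generated by
the closed loop.

\smallskip
\noindent\emph{Sufficiency.} By (a) and Section~\ref{sec:suff}, property $(P_3)$
holds. It is enough to show that $(P_{j+1})$ implies $(P_j)$ for $k\le j\le2$.

By Proposition~\ref{prop:flat}, some $F_0\in\cM_+$ maps $\cS$ into a compact
semialgebraic set $Z\subset\inte\cS$ with $\dim Z\le j\le n-3$. Let $Z'$ be
compact and semialgebraic with $\dim Z'\le n-j$. Since $\cH^j(\cA)=0$,
Lemma~\ref{lem:null}(b) gives a closed-loop map $F_1$ and a bounded open set
$O\supset\cA$ with $F_1(\bar O)\cap Z'=\emptyset$.

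By (b), a continuous family of inputs steers $Z$ into $O$ within a compact subset
of $\inte\cS$. Apply Proposition~\ref{prop:engulf} with $\sigma=1$ and with
$\chi=1$ on that subset. The residual set satisfies $\cH^j(F_1(R))=0$. A second
use of Lemma~\ref{lem:null}(b) gives $F_2$, close to the identity, such that
$F_2F_1(\bar O\cup R)\cap Z'=\emptyset$. With
$U=(F_2F_1)^{-1}(\RR^n\setminus Z')$, the proposition provides $F\in\cM_+$ such
that $F_2F_1FF_0(\cS)\cap Z'=\emptyset$. This is $(P_j)$. \hfill$\square$

\section{Conclusions}\label{sec:concl}

For strongly accessible control-affine systems with unconstrained inputs, we
characterized when periodic feedback can enforce $k$-contraction on a compact,
strictly invariant smooth domain. The achievable order depends only on the
dimension of the sets toward which the domain can be driven, and the rate is
free. For $k\ge3$, the order is read from the connectivity of the sets of entry
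inputs.

Three questions remain open. We do not know whether \eqref{eq:test} alone is
sufficient for $k\le2$ in general, where the count \eqref{eq:count} fails. Static
feedback meets further obstructions, as Section~\ref{sec:ill} shows, and we have
no complete list of them. Finally, our feedback uses large pulses, so bounded
inputs would require another construction.

\appendices
\section{Proof of Corollary~\ref{cor:vol}}

By Theorem~\ref{thm:test}, it suffices to show that $\cE(x)$ is nonempty exactly
when $x$ can be reached from $\partial\cS$. One direction is immediate, and
boundary points are covered by Assumption~\ref{ass:inv}.

Suppose that $x\in\inte\cS$ can be reached, and use the normalization of
Section~\ref{sec:norm}. There is a collar of $\partial\cS$ from which the field
$-f$ leaves $\cS$ transversally. Follow the given trajectory backward until it is
inside this collar but has not yet touched $\partial\cS$. Then bring the input
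continuously to zero in a sufficiently short time. The result is an entry input.
The statement on the rate follows from Theorem~\ref{thm:dim}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:lmi}}

We use Smith's argument \cite{Smith}. Put $P=W^{-1}$, and let $\cA$ be the set of
points whose entire past under $u=-\frac12B^\top Px$ lies in $\cS$. This set is
compact, lies in $\inte\cS$, and attracts $\cS$ uniformly.

For two solutions $x,x'$ in $\cS$, let $v=(x-x')^\top P(x-x')$. By \eqref{eq:lmi}
and the convexity of $\cS$, we have $\dot v\le2\mu v$. For solutions in $\cA$,
this gives $v(0)\le e^{2\mu t}v(-t)$ for all $t\ge0$. Since $v$ is bounded and
$\mu<0$, it follows that $v(0)\le0$. Hence $\cA$ is a Lipschitz graph over a
subset of the negative eigenspace of $P$, which has dimension $k-1$. Thus
$\cH^k(\cA)=0$, and Theorem~\ref{thm:dim} applies. \hfill$\square$

\end{document}
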